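\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator*{\osc}{ess\,osc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[A Mean Field Game with Measure Initial Data]{A First Order Mean Field Game with Measure Initial Data: Uniqueness down to the Critical Dimension and for Rectifiable Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

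\begin{abstract}
We consider the first order mean field game on $\R^d$ with quadratic Hamiltonian, running cost $m^\theta$ and final cost $m$, started from an arbitrary probability measure. When this measure charges sets of dimension at most $d_*=d-2/\theta$, the total cost can be infinite, and the usual monotonicity argument breaks down. We show that an equilibrium always exists. Its density and flux are unique for every initial measure if $d\theta\le2$ or $d=1$. For all other $d$ and $\theta$, they are unique if the initial measure is a sum of rectifiable measures of any dimensions and a measure absolutely continuous with respect to $\cH^{d_*}$. In these cases the equilibrium is the limit of those for any discrete approximations of the data. The proof reduces uniqueness to a question about blow-ups at a typical initial position. Certain fractal measures are not covered when $d\ge2$ and $d\theta>2$.
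\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games, which originates with Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}, describes Nash equilibria among a continuum of small players. We deal with a deterministic game in which the players dislike crowds. Its equations are
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu+\frac12|\nabla u|^2=m^\theta, & (t,x)\in(0,T)\times\R^d,\\
\partial_tm-\nabla\cdot(m\nabla u)=0, & (t,x)\in(0,T)\times\R^d,\\
m(0)=\mu,\quad u(T)=m(T),
\end{cases}
\end{equation}
where $d\ge1$, $\theta>0$, $T>0$, and $\mu$ is a probability measure.

For initial densities, systems of this type have a well developed theory of weak solutions \cite{C,CG,BCS,LS,OPS,GU}. Graber and Zimmerman \cite{GZ} asked what happens when $\mu$ has a singular part, and they solved the case of finitely many atoms on the line with no running cost. The running cost brings a new difficulty, since leaving a singular set can be infinitely expensive. This occurs on surfaces of dimension at most
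\[
d_*:=d-2/\theta
\]
(Remark \ref{rem:infinite}). The convex functional behind the game is then identically $+\infty$, and the initial term in the Lasry--Lions computation has no meaning. The closest earlier result we know is due to Cardaliaguet, Munoz and Porretta \cite{CMP2}. For the one-dimensional planning problem starting from one Dirac mass, they find a unique solution that approaches the self-similar profile of \cite{CMP1} as $t\to0$. The difficulty resembles the uniqueness problem for the $p$-Laplacian with measures concentrated on sets of zero capacity, which is the subject of the recent preprints \cite{P1,P2}. We do not use those results. Unlike the $p$-Laplacian, the elliptic operator underlying \eqref{eq:mfg} degenerates at arbitrarily large gradients, namely wherever $m=0$.

Let us describe the game. Given a density $m$, a player who follows the curve $\gamma$ from time $t$ onward pays
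\[
J_t(\gamma,m)=\int_t^T\Big(\tfrac12|\dot\gamma_s|^2+m(s,\gamma_s)^\theta\Big)ds+m(T,\gamma_T).
\]
The \emph{action} of a probability measure $\pi$ on curves, with time marginals $m(s)$, is
\[
\cA_t(\pi)=\int\!\!\int_t^T\tfrac12|\dot\gamma_s|^2\,ds\,d\pi+\int_t^T\!\!\int\frac{m^{\theta+1}}{\theta+1}\,dx\,ds+\frac12\int m(T)^2\,dx .
\]
It is $+\infty$ if the required derivatives or densities do not exist. An \emph{equilibrium} starting from $\mu$ is a probability measure $\pi$ on $C((0,T];\R^d)$ such that:
\begin{enumerate}
\item its marginals $m(t)$ converge narrowly to $\mu$ as $t\to0$;
\item $\cA_t(\pi)<\infty$ for every $t\in(0,T)$;
\item $\int J_t(\gamma,m)\,d\pi\le\int J_t(\gamma,m)\,d\pi'$ whenever $t\in(0,T)$, $\pi'$ has marginal $m(t)$ at time $t$, and $\cA_t(\pi')<\infty$.
\end{enumerate}
Thus the players gain nothing by deviating at any positive time. No rate or profile is prescribed as $t\to0$.

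We have two goals:
\begin{enumerate}
\item to construct an equilibrium for every $\mu$;
\item to prove that its density and flux are unique if $d=1$, or if at almost every point $\mu$ has finite upper $d_*$-density, upper local dimension larger than $d_*$, or a tangent plane of some dimension.
\end{enumerate}
The second is the main contribution. It settles the question of \cite{GZ} for \eqref{eq:mfg} completely when $d=1$ or $d\theta\le2$, which includes linear congestion in the plane. For every $d$ and $\theta$ it covers arbitrary mixtures of atoms, measures on curves and surfaces that are absolutely continuous with respect to length or area, and integrable densities.

The idea is that two equilibria with the same data determine a bounded function $g\in L^\infty(\mu)$, and they coincide if $g=0$. The value $g(x)$ can be read off from a blow-up at $x$, along a single sequence of scales. The main work is to obtain estimates for this blow-up that are unaffected by more singular parts of $\mu$ nearby.

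Several ingredients are borrowed. Testing with a bounded function of the difference of two solutions is standard for elliptic equations with measure data \cite{BGO}. Averaging over perturbed curves appears in \cite{AF,CPT}, and our iteration over levels follows De Giorgi's method. The relative kinetic energy in Section \ref{sec:flat} corresponds to the dissipation of the one-dimensional Lyapunov functional of \cite{M,CMP2}. The case $d=1$ is a short application of McCann's displacement convexity \cite{McC}.

\section{Reformulation in terms of a value function}\label{sec:reform}

We write $p=m^\theta$ and $q=1+1/\theta$, so that $p^q=m^{\theta+1}$. Balls are closed. The symbols $D$ and $\Div$ denote the gradient and divergence in $(t,x)$. We fix a random vector $\xi$, independent of everything else, with a smooth even density supported in the unit ball, and we let $\varrho_\ell$ be the density of $\ell\xi$.

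The action is convex along the segment $(1-\eps)\pi+\eps\pi'$, and its derivative at $\eps=0$ is $\int J_t(\gamma,m)\,d(\pi'-\pi)$. So condition (3) is equivalent to $\cA_t(\pi)\le\cA_t(\pi')$ for the same class of $\pi'$.

\begin{lemma}\label{lem:blur}
Let $\pi$ be an equilibrium, $t\in(0,T)$ and $\ell>0$. Let $\eta$ be a random curve on $[t,T]$ with finite mean kinetic energy such that $\eta_t$ has law $m(t)$. If $\pi'$ is the law of $\eta+\ell\xi$, then
\[
\cA_t(\pi)\le\cA_t(\pi')+\ell^2/t,\qquad\int J_t(\gamma,m)\,d\pi\le\int J_t(\gamma,m)\,d\pi'+\ell^2/t .
\]
\end{lemma}

\begin{proof}
Couple $\gamma\sim\pi$ with $\eta$ so that $\gamma_t=\eta_t$. As a competitor from time $t/2$, follow $\gamma_s+(2s/t-1)\ell\xi$ until time $t$, and $\eta_s+\ell\xi$ afterwards. On $[t/2,t]$ the mean kinetic energy grows by at most $\ell^2/t$, because $\xi$ has mean zero. On this interval the new density $m'$ is a mollification of $m$, so both $\int(m')^{\theta+1}$ and $\int m^\theta m'$ are at most $\int m^{\theta+1}$.
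\end{proof}

\begin{corollary}\label{cor:energy}
There are $\kappa>0$ and $C$, depending only on $d,\theta,T$, such that every equilibrium satisfies
\[
\cA_t(\pi)\le Ct^{2\kappa-1},\qquad\Big\|\int_0^t|\dot\gamma_s|\,ds\Big\|_{L^2(\pi)}\le Ct^\kappa .
\]
In particular, $\pi$-a.e.\ curve extends continuously to $t=0$, and $\gamma_0$ has law $\mu$.
\end{corollary}

\begin{proof}
Constant curves $\eta$ give $\cA_t(\pi)\le\ell^2/t+C\ell^{-d\theta}+C\ell^{-d}$. Take $\ell=t^\kappa$ with $\kappa=(2+d\max\{\theta,1\})^{-1}$. For the second bound, use the Cauchy--Schwarz inequality on dyadic intervals.
\end{proof}

The next proposition gives the sense in which an equilibrium solves \eqref{eq:mfg}.

\begin{proposition}\label{pr:u}
For each equilibrium there is $u\in L^1_{\rm loc}((0,T)\times\R^d)$, with $\nabla u\in L^2_{\rm loc}$, such that
\begin{equation}\label{eq:sub}
-\partial_tu+\tfrac12|\nabla u|^2\le p
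\end{equation}
in distributions and the following hold.
\begin{enumerate}
\item[(i)] Let $\pi'$ be a finite measure on curves over a compact interval $I\subset(0,T)$, with finite kinetic energy and marginals in $L^{\theta+1}(I\times\R^d)$. For $\pi'$-a.e.\ $\eta$, in distributions,
\[
\tfrac{d}{ds}u(s,\eta_s)\ge-\tfrac12|\dot\eta_s|^2-p(s,\eta_s)+\tfrac12|\dot\eta_s+\nabla u(s,\eta_s)|^2 .
\]
\item[(ii)] If $t>0$ and $\cA_t(\pi')<\infty$, then $u(s,\eta_s)\le J_s(\eta,m)$ for $\pi'$-a.e.\ $\eta$ and a.e.\ $s>t$.
\item[(iii)] For $\pi$-a.e.\ $\gamma$ and a.e.\ $t$, we have $u(t,\gamma_t)=J_t(\gamma,m)$ and $\dot\gamma_t=-\nabla u(t,\gamma_t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J^\ell_t$ be the cost obtained by convolving $p$ and $m(T)$ in space with $\varrho_\ell$, and set $u_\ell(t,x)=\inf\{J_t^\ell(\eta):\eta_t=x\}$. This function is Lipschitz in $x$. Dynamic programming along lines gives $-\partial_tu_\ell-v\cdot\nabla u_\ell\le\frac12|v|^2+p*\varrho_\ell$ for each constant vector $v$. Taking the supremum over $v$ yields \eqref{eq:sub} with right side $p*\varrho_\ell$.

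Constant curves give $0\le u_\ell(t)\le(\int_t^Tp\,ds+m(T))*\varrho_\ell$, so $u_\ell$ is bounded in $L^1_{\rm loc}$. The inequality then bounds $\nabla u_\ell$ in $L^2_{\rm loc}$, and $\partial_tu_\ell$ locally as a measure. A subsequence converges, a.e.\ and in $L^1_{\rm loc}$, to a function $u$ satisfying \eqref{eq:sub}.

If $\cA_t(\pi')<\infty$, then $J^\ell_s\to J_s(\cdot,m)$ in $L^1(\pi')$ by H\"older's inequality, which proves (ii). Lemma \ref{lem:blur}, applied to a measurable choice of almost optimal curves for $u_\ell$, gives
\[
\int J_t(\gamma,m)\,d\pi\le\int u_\ell(t,\gamma_t)\,d\pi+\ell^2/t .
\]
Since also $u_\ell(t,\gamma_t)\le J^\ell_t(\gamma)$, we get $u_\ell(t,\gamma_t)\to J_t(\gamma,m)$ in $L^1(\pi)$. This is the first part of (iii).

For space-time mollifications of $u$ and $p$, (i) follows from \eqref{eq:sub} and the chain rule. Along a subsequence, for $\pi'$-a.e.\ curve, the mollifications of $u$ and $\nabla u$ converge at a.e.\ time, and those of $p$ converge in $L^1(I)$. Fatou's lemma gives the integrated form of (i) between a.e.\ pair of times. Finally, (i) with $\pi'=\pi$ gives the second part of (iii).
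\end{proof}

We put $v=-\nabla u$. By (iii), the \emph{flux} $mv$ depends only on $\pi$, and the field $X=(m,mv)$ is integrable on $(0,T)\times\R^d$ with $\Div X=0$. Here is the main theorem.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Let $d\ge1$, $\theta>0$, $T>0$. Every probability measure $\mu$ on $\R^d$ has an equilibrium. All equilibria starting from $\mu$ have the same density and flux if $d=1$, or if $\mu$-a.e.\ point $x$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(a)] $\limsup_{r\to0}r^{-d_*}\mu(B(x,r))<\infty$;
\item[(b)] $\limsup_{r\to0}\log\mu(B(x,r))/\log r>d_*$;
\item[(c)] for some $k\in\{0,\dots,d\}$, the measures $r^{-k}\mu(x+r\,\cdot)$ converge vaguely, as $r\to0$, to a positive multiple of $\cH^k$ restricted to a $k$-dimensional subspace.
\end{enumerate}
\end{theorem}

Condition (a) is automatic when $d\theta\le2$. Section \ref{sec:structure} contains the estimates on $u$. Existence is proved in Section \ref{sec:existence} and uniqueness in Section \ref{sec:uniqueness}.

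\section{Structure of the value function}\label{sec:structure}

Fix an equilibrium and write
\[
U_\gamma(t)=J_t(\gamma,m),\qquad e=\tfrac12m|v|^2+m^{\theta+1}.
\]
For $\pi$-a.e.\ $\gamma$, the function $U_\gamma$ is nonincreasing and locally absolutely continuous on $(0,T]$. We call $U_\gamma(t_1)-U_\gamma(t_2)$ the \emph{cost} of $\gamma$ on $(t_1,t_2)$. The image of $-U_\gamma'(t)\,dt\,d\pi$ under $(t,\gamma)\mapsto(t,\gamma_t)$ is $e\,dt\,dx$. If $u^*$ and $u_*$ are the essential upper and lower limits of $u$, then by semicontinuity
\begin{equation}\label{eq:envelopes}
u_*(t,\gamma_t)\le U_\gamma(t)\le u^*(t,\gamma_t)\quad\text{for all }t\in(0,T).
\end{equation}
Statements about curves are always meant $\pi$-almost everywhere.

\subsection{A bound on individual costs}

Given a level $\lambda\in\R$, set $\bar u=(u-\lambda)_+$ and $\bar p=p\one_{\{u>\lambda\}}$.

\begin{lemma}\label{lem:window}
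Let $0<t<t+\sigma<T$ and $\ell>0$. Put $\ell_s=\ell(s-t)/\sigma$ and
\begin{align*}
S_t(\gamma)&=\int_t^{t+\sigma}\one_{\{U_\gamma(s)>\lambda\}}\Big(-U_\gamma'(s)+\bar p(s)*\varrho_{\ell_s}(\gamma_s)\Big)ds,\\
H_t(s',\cdot)&=\frac{\ell^2}{\sigma}+\Big(\bar u(s')+\int_{t+\sigma}^{s'}\bar p(s)\,ds\Big)*\varrho_\ell .
\end{align*}
Then for a.e.\ $s'\in(t+\sigma,T)$,
\begin{equation}\label{eq:window}
(U_\gamma(t)-\lambda)_+\le S_t(\gamma)+H_t(s',\gamma_{t+\sigma}).
\end{equation}
This also holds for $s'=T$, with $\bar u(T):=(m(T)-\lambda)_+$. For a.e.\ $(t,x)$ and a.e.\ $s'\in(t+\sigma,T)$,
\begin{equation}\label{eq:window2}
\bar u(t,x)\le\int_t^{t+\sigma}\bar p(s)*\varrho_{\ell_s}(x)\,ds+H_t(s',x).
\end{equation}
Finally, let $\Gamma$ be a set of curves, and let $O$ contain $\{s\}\times B(\gamma_s,\ell)$ for all $\gamma\in\Gamma$ and $s\in(t,t+\sigma)$. Then
\begin{equation}\label{eq:S}
\int_\Gamma S_t\,d\pi\le2\iint_{O\cap\{u>\lambda,\ t<s<t+\sigma\}}e\,ds\,dx .
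\end{equation}
\end{lemma}

\begin{proof}
If $U_\gamma(t+\sigma)\le\lambda$, then already $S_t(\gamma)\ge(U_\gamma(t)-\lambda)_+$. Otherwise the indicator in $S_t$ equals $1$. Let $\eta$ follow $\gamma$ until time $t$, then $\gamma_s+\ell_s\xi$ until time $t+\sigma$, and then stay at rest. Proposition \ref{pr:u}(i) and the chain rule for BV functions give
\[
\tfrac d{ds}\bar u(s,\eta_s)\ge-\tfrac12|\dot\eta_s|^2-\bar p(s,\eta_s).
\]
Integrating from just before $t$ to $s'$ and averaging in $\xi$ proves \eqref{eq:window}. For $s'=T$, use Proposition \ref{pr:u}(ii) at the endpoint.

For \eqref{eq:window2}, replace $\gamma$ by a constant curve $x$ distributed uniformly in a ball. Since $u(\cdot,x)$ is locally BV, $u(t,x)$ is its essential left limit for a.e.\ $(t,x)$. Estimate \eqref{eq:S} follows from H\"older's and Young's inequalities, applied at each time to $m\one_{O\cap\{u>\lambda\}}$ and $\bar p\one_O$.
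\end{proof}

\begin{lemma}\label{lem:global}
For each $t\in(0,T)$, the function $\gamma\mapsto U_\gamma(t)$ belongs to $L^\infty(\pi)$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$ let
\[
Y(t,\lambda)=\int(U_\gamma(t)-\lambda)_+\,d\pi=\int_t^T\!\!\int_{\{u>\lambda\}}e+\int m(T)(m(T)-\lambda)_+ .
\]
This quantity dominates $\int_t^T\!\int\bar p^{\,q}$ and $\int\bar u(T)^2$. Given $t'<t''<T$, divide $(t',t'')$ into four intervals of length $\sigma$, and put $Y=Y(t',\lambda)$. By \eqref{eq:S}, $\int S\,d\pi\le Y/2$ for one of these intervals. Using \eqref{eq:window} with $s'=T$ and the monotonicity of $U_\gamma$, we obtain
\[
Y(t'',\lambda+h)\le Y/2,\qquad h=\ell^2/\sigma+C\ell^{-d/q}Y^{1/q}+C\ell^{-d/2}Y^{1/2}.
\]
Iterate from $\lambda=0$, with times $t_j=t-t/(2j)$ and $\ell=j^{-2}$ at step $j\ge1$. The values of $Y$ decay geometrically, so the increments $h$ have a finite sum $\lambda_\infty$, and $Y(t,\lambda_\infty)=0$.
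\end{proof}

\subsection{Regions of small mass}

\emph{Rescaling} with length $r$ and time $\tau$ means taking these as units of space and time, and multiplying
\begin{equation}\label{eq:scaling}
u\text{ and }U_\gamma\text{ by }\tau/r^2,\qquad m\text{ by }(\tau/r)^{2/\theta},\qquad\pi\text{ by }(\tau/r)^{2/\theta}r^{-d}.
\end{equation}
This preserves \eqref{eq:sub}, Proposition \ref{pr:u}(i), the relations among $u$, $U_\gamma$ and $e$, and hence Lemma \ref{lem:window} for $s'<T$. So does reversing time while changing the signs of $u$ and $U_\gamma$.

\begin{lemma}\label{lem:small}
For $K,K'\ge1$ there is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$, with $\omega(0+)=0$, that has the following property. Suppose that, after rescaling, the final time exceeds $8$, and the curves meeting $O=(\frac12,8)\times B(0,2K)$ have total mass at most $M$ and each has cost at most $K'$ on $(\frac12,8)$. Then
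\[
u^*(t_1,x_1)\le u_*(t_2,x_2)+\frac{|x_2-x_1|^2}{2(t_2-t_1)}+\omega(M)
\]
for all $(t_1,x_1),(t_2,x_2)\in(\frac23,6)\times B(0,K)$ with $t_2-t_1\ge\frac14$.
\end{lemma}

\begin{proof}
Constants here depend on $d,\theta,K,K'$. We have $\iint_Oe\le K'M$, and curves meeting $O$ satisfy $|\gamma_s-\gamma_t|\le(2K'|s-t|)^{1/2}$ on $(\frac12,8)$. For $P=(t,x)$ and $\rho<1/20$, write $O_\rho(P)=(t-\rho,t+\rho)\times B(x,\rho)$.

\emph{Step 1.} We claim that if $O_\rho=O_\rho(P)\subset O$, $\lambda\in\R$ and $0<\eps\le1$, then
\begin{equation}\label{eq:degiorgi}
u\le\lambda+C\eps^2+C_\rho\eps^{-d}\Big(\iint_{O_\rho}(u-\lambda)_++M^{1/q}\Big)\quad\text{a.e.\ in }O_{\rho/2}.
\end{equation}
For $j\ge1$ let $\rho_j=\frac\rho2(1+\frac1j)$ and $d_j=\rho_j-\rho_{j+1}$. Set $\sigma_j=cd_j^2$, with $c$ so small that during a time $4\sigma_j$ both coordinates of $(s,\gamma_s)$ change by less than $d_j/4$, for every curve meeting $O$. At step $j$ we use Lemma \ref{lem:window} with $\sigma=\sigma_j$ and $\ell=\eps d_j/(4j)$. Starting from $\lambda_1=\lambda$, define
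\[
Y_j=\iint_{O_{\rho_j}\cap\{u>\lambda_j\}}e,\qquad Z_j=\iint_{O_{\rho_j}}(u-\lambda_j)_+,\qquad\lambda_{j+1}=\lambda_j+h_j,
\]
where $h_j=\ell^2/\sigma_j+C\ell^{-d}(Z_j/\sigma_j+Y_j^{1/q})$.

Let $\Gamma_t$ be the set of curves with $(t,\gamma_t)\in O_{\rho_{j+1}+d_j/4}$. Average \eqref{eq:window} over $s'\in(t+\sigma_j,t+2\sigma_j)$. For $\gamma\in\Gamma_t$, only points of $O_{\rho_j}$ are involved, so the average of $H_t$ is at most $h_j$. Hence
\[
(U_\gamma(t)-\lambda_{j+1})_+\le S_t(\gamma)\quad\text{for }\gamma\in\Gamma_t .
\]
A curve that visits $O_{\rho_{j+1}}$ during $(t,t+4\sigma_j)$ belongs to $\Gamma_t$. The cost it pays after time $t$ while above the level $\lambda_{j+1}$ is at most $(U_\gamma(t)-\lambda_{j+1})_+$. Integrating in $t$ and using \eqref{eq:S}, we find
\[
4\sigma_jY_{j+1}\le\int\!\!\int_{\Gamma_t}S_t\,d\pi\,dt\le2\sigma_jY_j .
\]
In the same way, \eqref{eq:window2} gives $Z_{j+1}\le\sigma_j\iint_{O_{\rho_j}\cap\{u>\lambda_j\}}p\le CY_j^{1/q}$. Thus $Y_j$ and $Z_j$ tend to zero geometrically. Since $\ell^2/\sigma_j=C\eps^2j^{-2}$ and the other coefficients in $h_j$ grow polynomially in $j$, summing the $h_j$ proves \eqref{eq:degiorgi}.

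\emph{Step 2.} Let $P_i=(t_i,x_i)$, let $P_0$ be their midpoint, and let $u_0$ be the mean of $u$ on $O_\rho(P_0)$. Put $W=|x_2-x_1|^2/(4(t_2-t_1))$. A segment from a point of $O_\rho(P_1)$ to a point of $O_\rho(P_0)$ has kinetic cost at most $W+C\rho$. Integrate the mollified inequality \eqref{eq:sub} along such a segment and average over its final point. Then take positive parts, integrate over the initial point, and remove the mollification. Each convex combination of the two endpoints has a density bounded by $C_\rho$, so
\[
\iint_{O_\rho(P_1)}(u-u_0-W-C\rho)_+\le C_\rho\iint_Op\le C_\rho M^{1/q}.
\]
By Step 1,
\[
u^*(P_1)-u_0\le W+C\rho+C\eps^2+C_\rho\eps^{-d}M^{1/q}.
\]
Time reversal gives the same bound for $u_0-u_*(P_2)$. Add the two bounds and take the infimum over $\rho$ and $\eps$.
\end{proof}

\subsection{Estimates near the initial time}

The following estimate requires information only on balls with one fixed center. Set $\alpha=\min\{\frac12,\frac2{2+d\theta}\}$.

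\begin{proposition}\label{pr:local}
Let $0\le a<d$ and $b=1+(d-a)\theta/2$. There are $\delta>0$ and $C$, depending only on $a$ and the equilibrium, with the following property. Suppose that $x_0\in\R^d$, $r>0$, $A\ge1$ and
\begin{equation}\label{eq:growth}
\mu(B(x_0,R))\le AR^a\quad\text{for all }R\ge r.
\end{equation}
Put $t_R=\delta A^{-\theta/2}R^b$. Then for $R\ge r$ and $0<t\le\min\{t_R,T/16\}$:
\begin{enumerate}
\item[(i)] if $\gamma_t\in B(x_0,R)$, then $\gamma_0\in B(x_0,CR)$;
\item[(ii)] if $\gamma_0\in B(x_0,R)$, then $\int_0^t|\dot\gamma|\le CR(t/t_R)^\alpha$, and $\gamma$ has cost at most $R^2/t$ on $(t,2t)$;
\item[(iii)] if $\mu(B(x_0,R))>0$, then $\osc_{(t,4t)\times B(x_0,R)}u\le CR^2/t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $x_0=0$, and note that $b>1$ and $\alpha b\le1$. Define
\[
L_R(t)=R\max\{(t/t_R)^\alpha,(t/t_R)^{1/b}\},\qquad L_\gamma=L_{\max\{r,|\gamma_0|\}} .
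\]
The function $L_R(t)$ is nondecreasing in $R$, and it does not depend on $R$ in the range $t_R\le t$. Consider the statement
\[
\mathcal P(\delta):\qquad U_\gamma(t)-U_\gamma(2t)\le L_\gamma(t)^2/t\quad\text{for all }t\le T/2\text{ and $\pi$-a.e.\ }\gamma.
\]

\emph{Step 1: consequences of $\mathcal P(\delta)$.} Summing over dyadic intervals gives $\int_0^t|\dot\gamma|\le CL_\gamma(t)$, and (ii) follows. Suppose that $R\ge r$, $t\le8t_R$, $|\gamma_t|\le KR$ and $|\gamma_0|\ge R$. Then $|\gamma_0|\le KR+C|\gamma_0|^{1-\alpha b}R^{\alpha b}$, so $|\gamma_0|\le C_KR$. This contains (i).

Next let $t\le\min\{t_R,T/16\}$, $|x|\le R$ and $L_R(t)\le\ell\le R$. The curves that meet $(t/2,8t)\times B(x,2K\ell)$ start in $B(0,C_KR)$. Their cost on $(t/2,8t)$ is therefore at most $C_K\ell^2/t$. After rescaling with length $\ell$ and time $t$, their mass is at most
\[
C_K(t/\ell)^{2/\theta}\ell^{-d}AR^a=C_K\delta^{2/\theta}(R/\ell)^{d+2/\theta}(t/t_R)^{2/\theta}\le C_K\delta^{2/\theta},
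\]
because $\alpha(d+2/\theta)\le2/\theta$. So Lemma \ref{lem:small} applies to this cylinder, with $\omega=\omega(C_K\delta^{2/\theta})$.

To prove (iii), take $x=0$, $\ell=R$, a curve $\gamma$ starting in $B(0,R)$, and a sufficiently large constant $K$. By the lemma and \eqref{eq:envelopes}, a.e.\ on $(t,4t)\times B(0,R)$,
\[
U_\gamma(3t/4)-CR^2/t\le u\le U_\gamma(5t)+CR^2/t .
\]
Since $U_\gamma$ is nonincreasing, (iii) follows.

\emph{Step 2: $\mathcal P(\delta)$ implies $\mathcal P(2\delta)$ if $\delta\le\delta_0$, where $\delta_0$ is independent of $A$ and $r$.} Fix $\gamma$ and $t\le T/16$. Let $R$ be the smallest number such that $R\ge\max\{r,|\gamma_0|\}$ and $t_R\ge t$. Use the cylinder of Step 1 with $x=\gamma_0$ and $\ell=L_R(t)=L_\gamma(t)$. Choose the constant $K$ so that $\gamma$ stays in $B(\gamma_0,K\ell)$ until time $8t$. If $\bar V$ is the mean velocity of $\gamma$ on $(t,4t)$, the lemma gives
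\begin{equation}\label{eq:excess}
\int_t^{4t}\Big(\tfrac12|\dot\gamma_s-\bar V|^2+p(s,\gamma_s)\Big)ds=U_\gamma(t)-U_\gamma(4t)-\frac{|\gamma_{4t}-\gamma_t|^2}{6t}\le\omega\,\frac{L_\gamma(t)^2}{t}.
\end{equation}
Let $V(t)$ be the mean velocity on $(t,2t)$. It follows that $|V(t)-V(2t)|\le C\sqrt\omega\,L_\gamma(t)/t$. Doubling $t$ multiplies $L_\gamma(t)/t$ by at most $2^{1/b-1}<1$, and Lemma \ref{lem:global} bounds $V$ on $(T/16,T/2]$. Hence $|V(t)|\le C\sqrt\omega\,L_\gamma(t)/t+C$.

Since $A\ge1$, we also have $L_\gamma(t)/t\ge\delta^{-1/b}T^{1/b-1}$. Together with \eqref{eq:excess}, this gives
\[
U_\gamma(t)-U_\gamma(2t)\le C(\omega+\delta^{2/b})L_\gamma(t)^2/t .
\]
The same bound holds for $T/16<t\le T/2$ by Lemma \ref{lem:global}. For small $\delta$ the coefficient is at most $1/4$. Doubling $\delta$ divides $L_\gamma$ by at most $2$, so $\mathcal P(2\delta)$ holds.

\emph{Step 3: starting the induction.} If $U_\gamma(0+)$ is bounded, then $\mathcal P(\delta)$ holds for all sufficiently small $\delta$, because $\alpha\le1/2$ and $r>0$. Step 2 then gives $\mathcal P(\delta_0)$.

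In general, apply this argument on $[\eps,T]$, where costs are bounded by Lemma \ref{lem:global}. For small $\eps$ and all $R\ge r$,
\[
m(\eps)(B(0,R))\le\mu(B(0,2R))+\pi(|\gamma_\eps-\gamma_0|>r)\le2^{a+1}AR^a .
\]
The constant $\delta_0$ is uniform in small $\eps$, since Step 2 uses Lemma \ref{lem:global} only at times larger than $T/16$. Letting $\eps\to0$ proves $\mathcal P(2^{-(a+1)\theta/2}\delta_0)$.
\end{proof}

\subsection{Local solutions}

We describe blow-up limits without curves. A \emph{flow} on an open set is a pair $(\rho,w)$ with $0\le\rho\in L^{\theta+1}_{\rm loc}$, $\rho|w|^2\in L^1_{\rm loc}$ and $\Div(\rho,\rho w)=0$. Suppose that $u$ is locally bounded and satisfies \eqref{eq:sub} for some $p\in L^q_{\rm loc}$. Mollifying $u$ and using Fatou's lemma, we get for every flow
\begin{equation}\label{eq:calib}
-\Div\big(u(\rho,\rho w)\big)\le\rho\big(\tfrac12|w|^2+p-\tfrac12|w+\nabla u|^2\big).
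\end{equation}

\begin{definition}
A \emph{local solution} is a pair $(u,m)$ such that $u$ is locally bounded, \eqref{eq:sub} holds with $p=m^\theta$, $(m,v)=(m,-\nabla u)$ is a flow, and $-\Div(uX)=e$.
\end{definition}

By Proposition \ref{pr:u}(iii), a rescaled equilibrium is a local solution wherever $u$ is locally bounded.

\begin{lemma}\label{lem:compact}
Let $(u_i,m_i)$ be local solutions with $u_i$ bounded in $L^\infty_{\rm loc}$ and $e_i$ bounded in $L^1_{\rm loc}$. A subsequence converges to a local solution, in the sense that $u_i\to u$ in $L^1_{\rm loc}$, $m_i\to m$ in $L^{\theta+1}_{\rm loc}$, and $\sqrt{m_i}\,v_i\to\sqrt m\,v$ in $L^2_{\rm loc}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sub}, $u_i$ is locally bounded in BV, so we may assume that it converges a.e.\ to some $u$. We may also assume that $m_i$, $p_i$ and $m_iv_i$ converge weakly in $L_{\rm loc}^{\theta+1}$, $L_{\rm loc}^q$ and $L_{\rm loc}^{(2\theta+2)/(\theta+2)}$. The limits are $m$, $p$ and $mv$ for some flow $(m,v)$, and \eqref{eq:sub} holds for $u$ and $p$. For a test function $\zeta\ge0$, \eqref{eq:calib} gives
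\[
\lim\iint\zeta e_i=\iint uX\cdot D\zeta\le\iint\zeta m\big(\tfrac12|v|^2+p-\tfrac12|v+\nabla u|^2\big).
\]
On the other hand,
\[
e_i=\tfrac12m_i|v_i|^2+\frac{m_i^{\theta+1}}{\theta+1}+\frac{p_i^q}q,
\]
and each term is weakly lower semicontinuous. Young's inequality $mp\le m^{\theta+1}/(\theta+1)+p^q/q$ forces equality throughout. Thus $p=m^\theta$, $v=-\nabla u$ on $\{m>0\}$, and the integral of each term converges. This gives strong convergence of $m_i$. Any weak limit of $\sqrt{m_i}\,v_i$ then agrees with $\sqrt m\,v$ on $\{m>0\}$, and convergence of the norms finishes the proof.
\end{proof}

Put $\cL(\rho,w)=\frac12\rho|w|^2+\rho^{\theta+1}/(\theta+1)$. By convexity and \eqref{eq:calib}, a local solution and a flow satisfy
\begin{equation}\label{eq:minimal}
\cL(\rho,w)-\cL(m,v)\ge-\Div\big(u(\rho-m,\rho w-mv)\big).
\end{equation}
In particular, $(m,v)$ minimizes $\iint\cL$ under compactly supported changes of the flow. For a smooth compactly supported vector field $\zeta$, pushing the flow forward by $x\mapsto x+\eps\zeta(t,x)$ changes the integrand to
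\[
\tfrac12m|v+\eps(\partial_t\zeta+(v\cdot\nabla)\zeta)|^2+\frac{m^{\theta+1}}{\theta+1}\det(\mathrm{Id}+\eps\nabla\zeta)^{-\theta}.
\]
Differentiating at $\eps=0$ gives the momentum equation
\begin{equation}\label{eq:momentum}
\partial_t(mv)+\nabla\cdot(mv\otimes v)=\tfrac\theta{\theta+1}\nabla m^{\theta+1}.
\end{equation}

\section{Proving Existence of an Equilibrium}\label{sec:existence}

We first show that equilibria pass to the limit with their initial data.

\begin{proposition}\label{pr:stable}
Let $\mu_n\to\mu$ narrowly, and let $\pi_n$ be equilibria starting from $\mu_n$. A subsequence converges narrowly to an equilibrium $\pi$ starting from $\mu$. Along it, $m_n\to m$ in $L^{\theta+1}((t,T)\times\R^d)$ for every $t>0$, and $m_n(T)\to m(T)$ in $L^2$.
\end{proposition}

\begin{proof}
By Corollary \ref{cor:energy}, the measures $\pi_n$ are tight on $C([0,T];\R^d)$. A limit $\pi$ has initial marginal $\mu$ and satisfies $\cA_t(\pi)\le\liminf\cA_t(\pi_n)<\infty$.

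Let $\pi'$ be a competitor for $\pi$ at time $t$. By Skorokhod's theorem, there are $\eta\sim\pi'$ and $x_n\sim m_n(t)$ with $x_n\to\eta_t$ almost surely. Apply Lemma \ref{lem:blur} to $\pi_n$ and the curve $\eta+x_n-\eta_t$, whose kinetic energy does not depend on $n$. The densities of $\eta_s+x_n-\eta_t+\ell\xi$ are bounded by $C\ell^{-d}$ and converge in $L^1$ to that of $\eta_s+\ell\xi$. Since convolution decreases Lebesgue norms,
\[
\limsup\cA_t(\pi_n)\le\cA_t(\pi')+\ell^2/t .
\]
Letting $\ell\to0$ shows that $\pi$ is an equilibrium. The choice $\pi'=\pi$ shows that the action converges, and hence so does each of its three lower semicontinuous terms. Strong convergence follows.
\end{proof}

\begin{proof}[Proof of existence in Theorem \ref{thm:main}]
If $\mu$ has a bounded density, constant curves have finite action $\cA_0$. By tightness and lower semicontinuity, $\cA_0$ has a minimizer with initial marginal $\mu$. Concatenating curves at time $t$ shows that it also minimizes $\cA_t$ for its own marginal at that time, so it is an equilibrium. For general $\mu$, apply Proposition \ref{pr:stable} to $\mu*\varrho_{1/n}$.
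\end{proof}

\section{Proving Uniqueness of the Density and Flux}\label{sec:uniqueness}

Let $\pi$ and $\tilde\pi$ be equilibria starting from $\mu$. We choose the constants in Proposition \ref{pr:local} to work for both. In this section we write
\[
w=u-\tilde u,\qquad\Delta=X-\tilde X,\qquad\cD=(p-\tilde p)(m-\tilde m)+\tfrac12(m+\tilde m)|\nabla w|^2,\qquad\varphi=\tanh .
\]
Since the initial data agree, $\iint\Delta\cdot D\zeta=0$ for all $\zeta\in C_c^\infty([0,T)\times\R^d)$.

\subsection{The defect at the initial time}

\begin{lemma}\label{lem:defect}
There are a finite measure $\Lambda\ge\varphi'(w)\cD$ on $(0,T)\times\R^d$ and a function $g\in L^\infty(\mu)$ such that
\begin{equation}\label{eq:trace}
\iint\varphi(w)\Delta\cdot D\zeta=\int\zeta\,d\Lambda-\int\zeta(0)g\,d\mu\qquad\text{for }\zeta\in C_c^\infty([0,T)\times\R^d).
\end{equation}
If $g=0$, then $X=\tilde X$.
\end{lemma}

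\begin{proof}
Proposition \ref{pr:u} gives
\begin{align*}
\tfrac d{dt}w(t,\gamma_t)&\le\tilde p-p-\tfrac12|\nabla w|^2\quad\text{for $\pi$-a.e.\ }\gamma,\\
\tfrac d{dt}w(t,\gamma_t)&\ge\tilde p-p+\tfrac12|\nabla w|^2\quad\text{for $\tilde\pi$-a.e.\ }\gamma .
\end{align*}
Compose with the increasing function $\varphi$, integrate against a nonnegative test function evaluated along the curves, and subtract. The result is
\[
\Lambda:=-\Div(\varphi(w)\Delta)\ge\varphi'(w)\cD\ge0 .
\]
Let $G(t)=\int\varphi(w)(m-\tilde m)\,dx$. Since $\Delta\in L^1$, the measure $-G'$ is the time marginal of $\Lambda$. As $|G|\le2$, $\Lambda$ is finite, with mass $G(0+)-G(T-)$.

By Proposition \ref{pr:u}(ii) and (iii), $w(t,\gamma_t)\ge J_t(\gamma,m)-J_t(\gamma,\tilde m)$ for $\pi$-a.e.\ $\gamma$, and the reverse inequality holds for $\tilde\pi$-a.e.\ $\gamma$. Therefore
\[
G(T-)\ge\int\varphi\big(m(T)-\tilde m(T)\big)\big(m(T)-\tilde m(T)\big)\ge0 .
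\]
The measures $\eps^{-1}\int_0^\eps\varphi(w)(m-\tilde m)\,dt$ are dominated by measures converging narrowly to $2\mu$. Along a sequence $\eps\to0$ they converge narrowly to $g\mu$, with $|g|\le2$ and $\int g\,d\mu=G(0+)$. Testing the definition of $\Lambda$ with $\zeta\min\{t/\eps,1\}$ gives \eqref{eq:trace}. If $g=0$, then $\Lambda=0$, so $\cD=0$ a.e.
\end{proof}

Let $\Lambda_j$ be the spatial marginal of $\Lambda$ restricted to $\{t<1/j\}$. The derivatives $d\Lambda_j/d\mu$ decrease to zero $\mu$-a.e., because the mass of $\Lambda_j$ tends to zero. So, by the Besicovitch differentiation theorem, $\mu$-a.e.\ $x$ satisfies
\begin{equation}\label{eq:typical}
\Lambda\big((0,\tau)\times B(x,r)\big)+\int_{B(x,r)}|g-g(x)|\,d\mu=o\big(\mu(B(x,r))\big)\quad\text{as }(r,\tau)\to0,
\end{equation}
and also $\liminf_{r\to0}r^{-d}\mu(B(x,r))>0$. We prove that $g(x)=0$ at almost every such point where (a), (b) or (c) holds.

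\subsection{Points satisfying (a) or (b)}

We begin by choosing the scales.

\begin{lemma}\label{lem:scales}
For $\mu$-a.e.\ $x$ satisfying (a) or (b), there is $a\in[0,d)$ with $a>d_*$ such that one of the following holds.
\begin{enumerate}
\item[(1)] For some $A\ge1$, we have $\mu(B(x,R))\le AR^a$ for all $R>0$.
\item[(2)] There are $r_i\to0$ and $A_i\ge1$ such that $A_ir_i^{a-d_*}$ is bounded, and $\mu(B(x,R))\le A_iR^a$ for all $R\ge r_i$, with equality at $R=r_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $A(r)=\max\{1,\sup_{R\ge r}R^{-a}\mu(B(x,R))\}$. We first find $a$ and $r_i'\to0$ with $A(r_i')\le C(r_i')^{d_*-a}$. Under (a), any admissible $a$ and any sequence will do.

For (b), note that for $r\le R$,
\[
\int\frac{\mu(B(x,R))}{\mu(B(x,r))}\,d\mu(x)=\int\!\!\int_{B(y,R)}\frac{d\mu(x)}{\mu(B(x,r))}\,d\mu(y)\le C(R/r)^d,
\]
as one sees by covering $B(y,R)$ with sets of diameter $r$. Apply the Borel--Cantelli lemma to dyadic pairs $r\le R\le1$. It shows that for $\mu$-a.e.\ $x$, every $\eps>0$ and all small $r$,
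\[
\mu(B(x,R))\le r^{-\eps}(R/r)^d\mu(B(x,r))\qquad(r\le R\le1).
\]
By (b), there are $\eps>0$ and $r_i'\to0$ with $\mu(B(x,r_i'))\le(r_i')^{d_*+2\eps}$. Any admissible $a\ge d-\eps$ then works.

If $A(r)$ is bounded, (1) holds. Otherwise set $A_i=A(r_i')$, and let $r_i$ be the largest $r\le r_i'$ with $\mu(B(x,r))\ge A_ir^a$. It exists, and satisfies (2), because $r\mapsto\mu(B(x,r))$ is nondecreasing and right-continuous.
\end{proof}

\begin{proposition}\label{pr:ab}
We have $g(x)=0$ for $\mu$-a.e.\ $x$ satisfying (a) or (b).
\end{proposition}

\begin{proof}
Let $C_0\ge1$ be the constant of Proposition \ref{pr:local} for the exponent $a$ in Lemma \ref{lem:scales}. In case (1), put $A_i=A$ and choose $r_i\to0$ such that
\[
\mu(B(x,2C_0r_i))\le CM_i,\qquad M_i:=\mu(B(x,r_i)).
\]
Such radii exist because the lower $d$-density at $x$ is positive. In case (2) this inequality is automatic. Put
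\[
\tau_i=\delta A_i^{-\theta/2}r_i^b\to0,\qquad E_i=r_i^2/\tau_i=\delta^{-1}(A_ir_i^{a-d_*})^{\theta/2}.
\]
The sequence $E_i$ is bounded, and it tends to zero in case (1).

Choose a test function $\zeta\ge0$ supported in $(-1,1)\times B(0,2)$, with $\zeta(0,\cdot)\ge1$ on $B(0,1)$. Let $\zeta_i(t,y)=\zeta(t/\tau_i,(y-x)/r_i)$. By \eqref{eq:trace} and \eqref{eq:typical}, for any constants $c_i$,
\begin{equation}\label{eq:gbound}
|g(x)|M_i\le\iint|\varphi(w)-\varphi(c_i)|\,|\Delta\cdot D\zeta_i|+o(M_i).
\end{equation}
The curves that meet the support of $\zeta_i$ have mass at most $CM_i$, by Proposition \ref{pr:local}(i). The length bound in part (ii) then gives
\begin{equation}\label{eq:early}
\iint_{\{t<\eps\tau_i\}}|\Delta\cdot D\zeta_i|\le C\eps^\alpha M_i\qquad(0<\eps\le1).
\end{equation}
It is therefore enough to show, along a subsequence, that for each fixed $\eps$ the set $O_i=(\eps\tau_i,\tau_i)\times B(x,2r_i)$ contributes $o(M_i)$ to \eqref{eq:gbound}.

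Let $c_i$ be the mean of $w$ on $(\tau_i/2,\tau_i)\times B(x,2r_i)$. Proposition \ref{pr:local}(iii) gives $|w-c_i|\le C_\eps E_i$ on $O_i$. If $E_i\to0$ or $|c_i|\to\infty$ along a subsequence, then $\varphi(w)-\varphi(c_i)\to0$ uniformly on $O_i$, and \eqref{eq:early} with $\eps=1$ finishes the proof.

Otherwise we are in case (2), $E_i$ is bounded away from zero, and $c_i$ is bounded. Then $\varphi'(w)\ge c_\eps>0$ on $O_i$, so $\iint_{O_i}\cD=o(M_i)$ by \eqref{eq:typical}. Rescale with length $r_i$ and time $\tau_i$. This multiplies masses by $\delta^{2/\theta}/M_i$, and integrals of $e$ or $\cD$ by $\delta^{2/\theta}/(E_iM_i)$. On $(\eps,1)\times B(0,2)$, the rescaled $\cD$ thus tends to zero in $L^1$, while the rescaled $e$ and $\tilde e$ are bounded in $L^1$ by Proposition \ref{pr:local}.

It follows that $m-\tilde m\to0$ in measure, and hence in $L^1$. Also $\tilde m|v-\tilde v|^2\to0$ in $L^1$, so $(m+\tilde m)|v|^2$ is bounded in $L^1$. From
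\[
|mv-\tilde m\tilde v|\le\tilde m|v-\tilde v|+|m-\tilde m|^{1/2}(m+\tilde m)^{1/2}|v|
\]
we conclude that the rescaled $\Delta$ tends to zero in $L^1((\eps,1)\times B(0,2))$, as required.
\end{proof}

\subsection{Points with a tangent plane}\label{sec:flat}

If (c) holds with $k\ge d_*$, then (a) holds. We may thus fix an integer $k<d_*$, a $k$-dimensional subspace $V$, and a measure $\nu=\nu_0\cH^k|_V$ with $\nu_0>0$. Write points of $\R^d$ as $y+z$, with $y\in V$ and $z\in V^\perp$, and set
\[
N=d-k,\qquad\beta=\frac2{2+N\theta}<\frac12 .
\]

\begin{definition}
A \emph{flat pair with defect} $g_0\in\R$ consists of two local solutions on $(0,\infty)\times\R^d$ and a measurable function $\chi$ with $|\chi|\le1$, such that for all $\zeta\in C_c^\infty(\R^{1+d})$,
\begin{equation}\label{eq:flat}
\iint X\cdot D\zeta=\iint\tilde X\cdot D\zeta=-\int\zeta(0)\,d\nu,\qquad\iint\chi(X-\tilde X)\cdot D\zeta=-g_0\int\zeta(0)\,d\nu .
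\end{equation}
We also require a constant $C_1$ such that, for both solutions, all $t>0$ and all $y_0\in V$:
\begin{enumerate}
\item[(F1)] $m=0$ a.e.\ in $\{|z|>C_1t^\beta\}$;
\item[(F2)] on $(t,2t)\times\{|y-y_0|<t^\beta\}$, we have $\iint m\le C_1t^{1+k\beta}$ and $\iint e\le C_1t^{k\beta+2\beta-1}$;
\item[(F3)] $\osc_{(t,4t)\times B(y_0,R)}u\le C_1R^2/t$ whenever $R\ge C_1t^\beta$.
\end{enumerate}
\end{definition}

For fixed $g_0$ and $C_1$, this class is invariant under translations along $V$, and under rescaling with time $\tau$ and length $\tau^\beta$. It is also sequentially compact, up to additive constants in $u$ and $\tilde u$. Indeed, Lemma \ref{lem:compact} applies for $t>0$, and (F2) gives
\[
\int_0^t\!\!\int_{B(0,R)}|X|\le C_Rt^\beta\qquad(t\le1).
\]
So $X$ and $\tilde X$ converge in $L^1_{\rm loc}$ up to $t=0$, and \eqref{eq:flat} passes to the limit with a weak-$*$ limit of $\chi$.

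\begin{lemma}\label{lem:blowup}
If $x$ satisfies \eqref{eq:typical}, and (c) holds at $x$ with limit $\nu$, then there is a flat pair with defect $g(x)$.
\end{lemma}

\begin{proof}
Rescale both equilibria about $x$ with lengths $r_i\to0$ and times $r_i^{1/\beta}$. By \eqref{eq:scaling}, the new initial measures are $\mu_i=r_i^{-k}\mu(x+r_i\,\cdot)\to\nu$. Condition (c) also gives $\mu_i(B(0,R))\le CR^k$ for all $R>0$.

There is therefore $A\ge1$ such that, for any fixed $y_0\in V$ and $r>0$, and all large $i$,
\[
0<\mu_i(B(y_0,R))\le AR^k\quad\text{for all }R\ge r.
\]
For $R\ge|y_0|$ the upper bound follows from the bound at the origin. The remaining radii are handled by convergence on finitely many balls.

Apply Proposition \ref{pr:local} with $a=k$ at the points $x+r_iy_0$. Since $b=1/\beta$, its conclusions are unchanged by the rescaling. They give the hypotheses of Lemma \ref{lem:compact}, after subtraction of constants, as well as (F3) for the limit.

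For (F1), consider the curves lying in a fixed ball at time $t$. They start in a fixed larger ball. Those starting within distance $t^\beta$ of $V$ have moved by at most $Ct^\beta$, by part (ii) at finitely many centers $y_0$. The total mass of the others tends to zero. Now (F2) follows from (F1) and parts (i) and (ii), with $R$ a large multiple of $t^\beta$.

As in \eqref{eq:early}, we have $\int_0^t\int_{B(0,R)}|X_i|\le C_Rt^\alpha$ for $t\le1$, and likewise for $\tilde X_i$. So these fields converge in $L^1_{\rm loc}$ up to $t=0$. Let $\chi$ be a weak-$*$ limit of the original function $\varphi(w)$, expressed in the new coordinates. Then \eqref{eq:flat} follows from \eqref{eq:trace} and \eqref{eq:typical}.
\end{proof}

We do not need to classify all flat pairs. It suffices to find places and scales where both solutions are nearly self-similar.

\begin{proposition}\label{pr:flat}
Every flat pair has defect zero.
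\end{proposition}

\begin{proof}
\emph{Step 1: averaged conservation laws.} Consider one of the two solutions. Let $\psi\ge0$ be a smooth compactly supported function on $V$ with integral $1$, and put $\psi_L(y)=L^{-k}\psi(y/L)$. If $k=0$, put $\psi_L=1$. Integrate each of
\[
\tfrac12m|v|^2,\qquad\frac{m^{\theta+1}}{\theta+1},\qquad m|z|^2,\qquad m\,z\cdot v,\qquad\tfrac12m|v-\beta z/t|^2
\]
against $\psi_L\,dx$. By (F1) and (F2), along a sequence $L\to\infty$ the results converge to Radon measures $K,E,I,M,Q$ on $(0,\infty)$. We use one sequence for both solutions. On $(t,2t)$, the masses of $K$ and $E$ are at most $Ct^{2\beta-1}$, and that of $I$ is at most $Ct^{2\beta+1}$.

We claim that $K=E$. Let $\vartheta(t)=t+\eps f(t)$, where $f\in C_c^\infty(t_1,t_2)$, $0<t_1<t_2<\infty$, and $\eps$ is small. Define a flow by $\rho(\vartheta(t))=m(t)$ and $\hat v(\vartheta(t))=v(t)/\vartheta'(t)$. It differs from $(m,v)$ only for $t\in(t_1,t_2)$ and bounded $z$. Testing \eqref{eq:minimal} with $\psi_L$ gives
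\[
\iint\psi_L\big(\cL(\rho,\hat v)-\cL(m,v)\big)\ge\iint u\,\nabla\psi_L\cdot(\rho\hat v-mv).
\]
For a.e.\ $x$ we have $\int(\rho\hat v-mv)\,dt=0$. So on the right we may subtract from $u(t,x)$ its time average over $(t_1,t_2)$. By (F3) the difference is uniformly bounded on the relevant strip, and by (F2) the right side is then $O(1/L)$. In the limit,
\[
\int(1/\vartheta'-1)\,dK+\int(\vartheta'-1)\,dE\ge0 .
\]
Differentiating at $\eps=0$ shows that $K-E$ is a constant multiple of $dt$. The mass bounds as $t\to\infty$ force this constant to vanish.

Next test the continuity equation with $\psi_L|z|^2$, and \eqref{eq:momentum} with $\psi_Lz$. The terms containing $\nabla\psi_L$ disappear in the limit. Bounding the normal part of the kinetic energy by the whole, we obtain in distributions
\[
I'=2M,\qquad M'\le2K-N\theta E=-\frac{2(1-2\beta)}{\beta}K .
\]

\emph{Step 2: the relative kinetic energy is summable over scales.} By Step 1,
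\[
Q=K-\frac\beta tM+\frac{\beta^2}{2t^2}I\le-\frac{\beta}{4(1-2\beta)}I''-\frac\beta{2t}I'+\frac{\beta^2}{2t^2}I .
\]
Thus, for every test function $f\ge0$,
\[
\int f\,dQ\le\int\Big(-\frac{\beta f''}{4(1-2\beta)}+\frac\beta2\Big(\frac ft\Big)'+\frac{\beta^2f}{2t^2}\Big)dI .
\]
For $f=t^{1-2\beta}$, the expression in parentheses is $(\frac12-1+\frac12)\beta^2t^{-1-2\beta}=0$. Cut this function off on $(\eps,2\eps)$ and on $(1,2)$. There the expression is $O(t^{-1-2\beta})$, so each cutoff contributes a bounded amount. Letting $\eps\to0$ gives
\begin{equation}\label{eq:summable}
\int_0^1t^{1-2\beta}\,d(Q+\tilde Q)<\infty .
\end{equation}

\emph{Step 3: a second blow-up.} For each $n$, \eqref{eq:summable} provides $\tau_n>0$ with
\[
(Q+\tilde Q)([\tau_n/n,n\tau_n])<n^{-k-1}\tau_n^{2\beta-1}.
\]
Consider the integral of $m|v-\beta z/t|^2+\tilde m|\tilde v-\beta z/t|^2$ over
\[
(\tau_n/n,n\tau_n)\times\{|y-y_0|<n\tau_n^\beta\}.
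\]
Average it against $\psi_L(y_0)\,dy_0$ and let $L\to\infty$. We find a center $y_0=y_n$ for which it is at most $Cn^{-1}\tau_n^{k\beta+2\beta-1}$.

Rescale about $y_n$ with time $\tau_n$ and length $\tau_n^\beta$. By compactness, we obtain a flat pair with the same defect $g_0$, in which both solutions have velocity $\beta z/t$ wherever their density is positive.

\emph{Step 4: identification of the limit.} For such a solution there is no flux along $V$, so \eqref{eq:flat} gives $\int m(t,y+z)\,dz=\nu_0$ for a.e.\ $(t,y)$. Using the continuity equation, \eqref{eq:momentum} becomes
\[
\tfrac\theta{\theta+1}\nabla m^{\theta+1}=-\beta(1-\beta)t^{-2}mz .
\]
Fix a time at which both identities hold. Then $m^{\theta+1}\in W^{1,1}_{\rm loc}$ is independent of $y$. It is radial in $z$ if $N\ge2$, and continuous in $z$ if $N=1$. Along each ray it is nonincreasing and locally absolutely continuous, and $\nabla m^\theta=-\beta(1-\beta)z/t^2$ as long as $m>0$. Hence
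\[
m(t,y+z)=\Big(c(t)-\frac{\beta(1-\beta)|z|^2}{2t^2}\Big)_+^{1/\theta},
\]
and $c(t)$ is determined by $\nu_0$. The same is true of $\tilde m$, so $X=\tilde X$. The last identity in \eqref{eq:flat} gives $g_0=0$.
\end{proof}

If $\mu$-a.e.\ point satisfies (a), (b) or (c), then Proposition \ref{pr:ab}, Lemma \ref{lem:blowup} and Proposition \ref{pr:flat} show that $g=0$. Lemma \ref{lem:defect} gives uniqueness. Only the case $d=1$ of Theorem \ref{thm:main} remains.

\subsection{The real line}

\begin{proposition}
If $d=1$, the equilibrium density and flux are unique for every $\mu$.
\end{proposition}

\begin{proof}
Let $Y(t)$ and $\tilde Y(t)$ be the quantile functions of $m(t)$ and $\tilde m(t)$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. Optimality of the monotone coupling gives $\|Y(t)-Y(s)\|\le\|\gamma_t-\gamma_s\|_{L^2(\pi)}$. So $Y$, viewed as a random curve, has no more kinetic energy than $\pi$, and it too minimizes each $\cA_t$. The same holds for $\tilde Y$. By Corollary \ref{cor:energy}, $Z=Y-\tilde Y$ satisfies $\|Z(t)\|\to0$ as $t\to0$.

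Fix $t>0$ and $R>\|Z(t)\|$, and put $\lambda(s)=\min\{1,R/\|Z(s)\|\}$. The curves $\frac12(Y+\tilde Y\pm\lambda Z)$ are convex combinations of $Y$ and $\tilde Y$, and at time $t$ they equal $Y(t)$ and $\tilde Y(t)$. The functionals $\int m^{\theta+1}$ and $\int m^2$ are convex in the quantile function \cite{McC}. Adding the two minimality inequalities, we therefore get
\[
\int_t^T\|Z'\|^2\,ds\le\int_t^T\|(\lambda Z)'\|^2\,ds .
\]
But $\|(\lambda Z)'\|\le\lambda\|Z'\|$ a.e. Hence $Z'=0$ a.e.\ on the relatively open set $\{s\in[t,T]:\|Z(s)\|>R\}$, which must then be empty. Letting $t\to0$ and $R\to0$ gives $m=\tilde m$. The difference of the fluxes is then integrable and independent of $x$, so it vanishes.
\end{proof}

\section{Examples and Discrete Approximation}

A finite measure is \emph{$k$-rectifiable} if it is absolutely continuous with respect to $\cH^k$ and concentrated on countably many Lipschitz images of $\R^k$. For $k=0$, this means that it is purely atomic.

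\begin{corollary}
Let $d\theta>2$, and let $\mu=\mu'+\mu_0+\dots+\mu_d$ be a sum of nonnegative measures, where $\mu'\ll\cH^{d_*}$ and each $\mu_k$ is $k$-rectifiable. Then the equilibrium density and flux are unique.
\end{corollary}

\begin{proof}
The set where a finite measure has infinite upper $d_*$-density is $\cH^{d_*}$-null \cite[Theorem 2.56]{AFP}, so (a) holds $\mu'$-a.e. A $k$-rectifiable measure satisfies (c) at almost every one of its points \cite[Theorem 2.83]{AFP}. Moreover, $\mu_k$-a.e.\ point is a Lebesgue point of $d\mu_k/d\mu$ with a positive value. At such points, the blow-up of $\mu$ is a positive multiple of that of $\mu_k$.
\end{proof}

\begin{remark}\label{rem:infinite}
Strict convexity of the action cannot replace the proof above. Suppose that $\mu(S)>0$, where $S$ is a compact piece of a $C^1$ surface of dimension $k\le d_*$. Then every $\pi$ starting from $\mu$ has $\cA_0(\pi)=\infty$.

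Indeed, finite action would give $\int|\gamma_s-\gamma_0|^2d\pi=o(s)$. For small $t$ and all $s\le t$, a mass at least $\mu(S)/2$ would then lie in the $\sqrt t$-neighborhood of $S$, whose volume is at most $Ct^{(d-k)/2}$. Jensen's inequality gives
\[
\int_0^t\!\!\int m^{\theta+1}\ge ct^{1-(d-k)\theta/2}\ge c,
\]
which is impossible as $t\to0$. For $\theta=1$, this applies to an atom in the plane and to a curve in $\R^3$.
\end{remark}

Theorem \ref{thm:main} and Proposition \ref{pr:stable} also justify approximation by the discrete data considered in \cite{GZ}.

\begin{corollary}
Let $\mu$ satisfy the uniqueness hypothesis of Theorem \ref{thm:main}, and let $\mu_n\to\mu$ narrowly. For instance, the $\mu_n$ may be finite sums of Dirac masses. Then any equilibrium densities $m_n$ for $\mu_n$ converge to the equilibrium density $m$ for $\mu$ in $L^{\theta+1}((t,T)\times\R^d)$ for all $t>0$, and $m_n(T)\to m(T)$ in $L^2$.
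\end{corollary}

\section{Conclusion}

When $d=1$ or $d\theta\le2$, the game \eqref{eq:mfg} is well posed on the whole space of probability measures: the equilibrium density exists, is unique, and depends continuously on the data. For the other values of $d$ and $\theta$ we have existence for all data, and uniqueness under the pointwise conditions of Theorem \ref{thm:main}.

We have not proved uniqueness for all measures when $d\ge2$ and $d\theta>2$. A self-similar Cantor measure of dimension strictly between $0$ and $d_*$ is a typical example that is left open. By Lemma \ref{lem:defect}, the question for such a measure is whether the defect $g$ can survive a blow-up whose limit is not flat.

\end{document}
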